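# Hierarchical Approximation of the Dual Hessian for Distributed MPC, Uniformly in the Horizon and the Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider strongly convex distributed MPC problems with non-delayed couplings and linearly independent equality constraints, solved by dual decomposition with a logarithmic barrier. Klintberg and Gros replace the dual Hessian by a band of itself. Their convergence estimate depends on the horizon and on condition numbers that may diverge as the barrier parameter vanishes. We prove that a hierarchical matrix, with the same order of storage and factorization cost as a band of half-width $s$, approximates every such Hessian with spectral error at most $68\Theta/s$. The constant $\Theta$ depends only on the state dimensions, the cost matrices and the coupling matrices. The order $1/s$ is optimal for this format, and bands admit no such bound. This approximation is obtained by semidefinite programming. A second construction is distributed and takes time linear in the horizon. It has relative error $O(\sqrt{\chi/s})$ for $s>\chi$, where $\chi$ sums the state dimensions weighted by each subsystem's share of the curvature. Both constructions give local convergence estimates for the quasi-Newton method that require no off-diagonal decay.

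**Keywords** Distributed MPC · Dual decomposition · Quasi-Newton method · Hierarchical matrices

## 1 Introduction

Model Predictive Control (MPC) of many interacting systems is often based on dual decomposition. Each subsystem solves a problem of its own, and a coordinator updates the multipliers of the coupling constraints. In [13], it was shown that a logarithmic barrier makes the dual function self-concordant, so that these updates can be Newton steps. The dual Hessian is dense, however, and is expensive to communicate and to factorize.

In [8,9], Klintberg and Gros observed that non-delayed couplings lead to a Hessian that decays away from its diagonal. They proposed to keep only a band, and bounded the contraction factor of the resulting quasi-Newton method. The bound in [8] is derived from [6]. It grows with the horizon, and its rate depends on the conditioning of the local normal equations, which can degenerate along the central path.

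Exponential decay has since been established for graph-structured nonlinear programs [17] and for pseudoinverses of banded matrices [18]. These results also require uniform bounds on singular values. In [12], an example shows that decay of sensitivities can fail in constrained MPC.

Hierarchically semiseparable (HSS) matrices can be factorized in linear time [4] and do not rely on decay. The spectral error bound in [10] for this format grows like the square root of the dimension, and the quasi-optimality result in [1] concerns the Frobenius norm. Hankel-norm approximation [7] controls the off-diagonal blocks, but the passage to the spectral norm by triangular truncation costs a logarithm of the dimension.

In this paper, we replace decay by a property that all these dual Hessians have: the interaction between past and future is bounded in the trace norm. We show that this suffices for approximation in the spectral norm, with no loss in the dimension.

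### 1.1 Contributions

Let $W$ be the dual Hessian and $\mu$ its smallest eigenvalue. The main result of [8] (Theorem 2 with Corollary 1) bounds the linear contraction factor $f$ of the method with block half-width $b$ by

$$f\le \|\lfloor W\rceil_b^{-1}\|\,(N-b)\sum_{k}K_k\,\omega_k^{\,b}. \tag{1}$$

Here $\lfloor W\rceil_b$ is the clipped Hessian and $N$ is the horizon. The constants $K_k$ and $\omega_k$ depend on a local condition number, and $\omega_k\to1$ when that number diverges. Let $s=br$, where $r$ is the number of couplings per stage. We prove the following.

1. There is a positive definite matrix, with the same order of storage and factorization cost as the band, for which
$$f\le\frac2\mu\min\Big\{\frac{34\,\Theta}{s},\ \|W-\lfloor W\rceil_b\|\Big\}$$
(Theorems 1 and 3). The constant $\Theta$ is defined in (5). It involves neither the dynamics matrices, the inequalities, the multipliers nor the barrier parameter, and there is no factor $N$. Finding this matrix requires semidefinite programming.

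2. A distributed algorithm computes a matrix of the same format with relative error at most $2\delta$, provided that $0<\delta<1$ and $s\ge\chi/\delta^2$ (Theorem 2). For fixed local dimensions and width, its cost is linear in $N$. The quantity $\chi$ is at most $2\Theta/\mu$, and can stay bounded even when $\mu\to0$.

3. Bands admit no bound of this kind, and the order $\Theta/s$ is optimal for our format. Any other data structure of the same size can gain at most a factor proportional to the word length (Propositions 3 and 4).

The central tool is Lemma 2, which holds for arbitrary matrices and which we believe to be new. The constants are not optimized, and we report no numerical experiments.

### 1.2 Notations

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\langle A,B\rangle=\operatorname{tr}A^TB$ and $\|x\|_A^2=x^TAx$. The identity is $\mathrm{Id}$, and $A_+$ is the positive part of a symmetric matrix. A *cut* of a block matrix $A$ is a submatrix $(A_{ij})_{i>t,\,j\le t}$. The largest trace norm of a cut is denoted by $\nu(A)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

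## 2 Preliminaries

### 2.1 Problem formulation

We study the problem class of [8], with $M$ subsystems and stages $i=0,\dots,N$:

$$\begin{aligned}
\min_z\quad&\sum_{k=1}^M\sum_{i=0}^N \tfrac12 z_{k,i}^TH_{k,i}z_{k,i}+c_{k,i}^Tz_{k,i}\\
\text{s.t.}\quad&\textstyle\sum_k F_{k,i}z_{k,i}=e_i,\\
&C_{k,i}z_{k,i}+C'_{k,i}z_{k,i+1}=g_{k,i}\quad(i<N),\\
&G_{k,i}z_{k,i}\le\bar g_{k,i}.
\end{aligned}\tag{2}$$

Here $e_i\in\mathbb R^r$, and $z_{k,i}$ has at most $n_k$ components. At most $l_k$ equations link two consecutive stages of subsystem $k$, so that $l_k$ plays the role of the state dimension. A prescribed initial state can be eliminated from $z_{k,0}$. We let $H_k,F_k,C_k,G_k$ denote the matrices stacked over the horizon, and put $n=(N+1)r$.

**Assumption 1** *The matrices $H_{k,i}$ are positive definite, and the equality constraints of (2) are linearly independent. Each subsystem has a trajectory that satisfies its inequalities strictly.*

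This assumption holds throughout the paper. No stability or controllability is assumed.

### 2.2 Dual decomposition with a barrier

We dualize the couplings with $\lambda\in\mathbb R^n$ and replace the inequalities by a logarithmic barrier of weight $\tau>0$. Let $d(\lambda,\tau)$ be minus the minimum of the resulting Lagrangian, subject to the dynamics. Up to a linear substitution and a linear term, $d/\tau$ is the Legendre transform of a strongly convex self-concordant function. It is therefore standard self-concordant on $\mathbb R^n$; see [13, Lemma 3.3] and [14, Theorem 2.4.1].

By [8, Proposition 1], its Hessian $W=\nabla^2d(\lambda,\tau)$ is

$$W=\sum_kF_k\big(\Phi_k^{-1}-\Phi_k^{-1}C_k^T\Lambda_k^{-1}C_k\Phi_k^{-1}\big)F_k^T,\qquad \Lambda_k=C_k\Phi_k^{-1}C_k^T. \tag{3}$$

The matrix $\Phi_k$ is the sum of $H_k$ and the Hessian of the barrier term. We use only that it is block diagonal over the stages and that $\Phi_k\succeq H_k$. Assumption 1 gives $\mu=\lambda_{\min}(W)>0$.

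Let $E_k=F_k\Phi_k^{-1/2}$ and $\tilde C_k=C_k\Phi_k^{-1/2}$, and let $\Pi_k$ be the orthogonal projector onto $\ker\tilde C_k$. Then (3) reads

$$W=\sum_kE_k\Pi_kE_k^T. \tag{4}$$

The matrix $E_k$ is block diagonal and satisfies $\|E_k\|^2\le L_k$, where

$$L_k=\max_i\|F_{k,i}H_{k,i}^{-1}F_{k,i}^T\|,\qquad \Theta=\sum_kl_kL_k. \tag{5}$$

The clipped Hessian $\lfloor W\rceil_b$ retains the stage blocks $W_{ij}$ with $|i-j|\le b$. With $s=br$, it takes $O(ns)$ numbers to store and $O(ns^2)$ flops to factorize.

## 3 Hierarchical structure of the dual Hessian

### 3.1 Cuts and intervals

In this section, we derive two properties of (4) that hold for all $\lambda$ and $\tau$.

**Proposition 1** *The dual Hessian satisfies $\nu(W)\le\Theta/2$.*

*Proof* Delete from $\tilde C_k$ the rows that link stages $t$ and $t+1$. The projector onto the enlarged kernel is block diagonal with respect to this cut. It equals $\Pi_k+R$, where $R$ is an orthogonal projector of rank at most $l_k$. Hence the cut of $\Pi_k$ has rank at most $l_k$ and norm at most $\|R-\frac12\mathrm{Id}\|=\frac12$. The corresponding cut of $E_k\Pi_kE_k^T$ thus has trace norm at most $l_kL_k/2$, and we sum over $k$. □

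For an interval $I$ of stages, consider two spaces of vectors defined on $I$:

- $\mathcal K^+_{k,I}$ consists of the vectors annihilated by the rows of $\tilde C_k$ that link two stages of $I$.
- $\mathcal K^-_{k,I}$ consists of the vectors whose extension by zero lies in $\ker\tilde C_k$.

These correspond to free and to fixed boundary states. Let $\Pi^\pm_{k,I}$ be the orthogonal projectors onto them, and let $E_{k,I}$ be the restriction of $E_k$ to $I$. Define

$$W^\pm_{k,I}=E_{k,I}\Pi^\pm_{k,I}E_{k,I}^T,\qquad W_I^\pm=\sum_kW^\pm_{k,I},\qquad\Delta_I=W_I^+-W_I^-.$$

The *share* $\theta_k$ of subsystem $k$ is the least number such that $W^+_{k,I}\preceq\theta_kW_I^+$ for every interval $I$. We put

$$\chi=2\sum_kl_k\theta_k .$$

**Proposition 2** *For every partition of the horizon into intervals,*

$$\bigoplus_IW_I^-\preceq W\preceq\bigoplus_IW_I^+. \tag{6}$$

*Moreover, every interval satisfies $W_I^+\succeq\mu\,\mathrm{Id}$, $\Delta_I\succeq0$, and*

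$$\operatorname{tr}\big((W_I^+)^{-1}\Delta_I\big)\le\chi\le2\min\Big\{\sum_kl_k,\ \Theta/\mu\Big\}. \tag{7}$$

*Proof* The inclusions $\bigoplus_I\mathcal K^-_{k,I}\subseteq\ker\tilde C_k\subseteq\bigoplus_I\mathcal K^+_{k,I}$ order the projectors, which gives (6). Any interval belongs to a partition, so $W_I^+\succeq W_{II}\succeq\mu\,\mathrm{Id}$. Since $W_{k,I}^+\preceq L_k\mathrm{Id}$, it follows that $\theta_k\le\min\{1,L_k/\mu\}$.

The space $\mathcal K^-_{k,I}$ has codimension at most $2l_k$ in $\mathcal K^+_{k,I}$. Hence $W^+_{k,I}-W^-_{k,I}$ has rank at most $2l_k$ and lies between $0$ and $\theta_kW_I^+$. Its contribution to the trace in (7) is therefore at most $2l_k\theta_k$. □

*Remark 1* Suppose that the $l_kL_k$ are bounded and that $\mu$ grows in proportion to $M$. Then $\chi$ is bounded independently of $M$. Alternatively, suppose that the subsystems have the same $C_k$ and $F_k$, and that $\Phi_k\preceq c\,\Phi_{k'}$ for all $k,k'$. Then $\theta_k\le c/M$, so $\chi\le2c\max_kl_k$, however small $\mu$ is.

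### 3.2 Telescoped matrices

We now describe the format that replaces the band. It is the HSS format in telescoping form (see [1]), with ranks that grow slowly with the level. Variable ranks of this kind go back to [3,16].

Fix $1\le b\le N+1$ and let $s=br$. The intervals of *level* $\ell$ are the consecutive groups of $2^\ell b$ stages, of which the last may be shorter. The top level $\bar\ell=\lceil\log_2(n/s)\rceil$ consists of the whole horizon. Each interval above level 0 has at most two children. Let

$$a_\ell=(\ell+1)(\ell+2),\qquad\text{so that}\quad\sum_{\ell\ge0}1/a_\ell=1.$$

**Definition 1** A symmetric $n\times n$ matrix $B$ is *telescoped of width $s$* if $B=B_0$, where

$$B_\ell=D_\ell+U_\ell B_{\ell+1}U_\ell^T\quad(\ell<\bar\ell),\qquad B_{\bar\ell}=D_{\bar\ell}. \tag{8}$$

The matrices $D_\ell=D_\ell^T$ and $U_\ell$ are block diagonal, with one block for each interval of level $\ell$. Each block of $U_\ell$ has at most $8a_\ell^2s$ columns. The coordinates of an interval of level $\ell+1$ are the columns of its children.

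**Lemma 1** *A telescoped matrix of width $s$ is stored in $O(ns)$ numbers. If it is positive definite, it can be factorized in $O(ns^2)$ flops, after which a linear system is solved in $O(ns)$ flops.*

*Proof* We use the elimination of [4]. At level $\ell$, transform each block orthogonally so that all but at most $8a_\ell^2s$ of its rows in $U_\ell$ vanish. The coordinates of the vanishing rows interact only within their own block, and a Cholesky step eliminates them. The Schur complement is positive definite and has the form $D'+U'B_{\ell+1}U'^T$, with $D'$ and $U'$ block diagonal. We replace $D_{\ell+1}$ by $D'+U'D_{\ell+1}U'^T$ and $U_{\ell+1}$ by $U'U_{\ell+1}$, and continue.

Level $\ell$ has at most $2n/(2^\ell s)$ blocks, each of order $O(a_\ell^2s)$. Storage and substitution are quadratic in this order, and elimination is cubic. The claims follow from $\sum_\ell2^{-\ell}a_\ell^6<\infty$. □

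### 3.3 An approximation of optimal order

If the block rows are compressed separately, their errors can accumulate over the horizon. The next lemma compresses all of them at once.

**Lemma 2** *Let $T$ be strictly block lower triangular, with $p$ square diagonal blocks of arbitrary sizes. For each integer $q\ge1$ there is an orthogonal projector $Q=\bigoplus_{i=1}^pQ_i$ such that*

$$\dim\ker Q_i\le8q\quad\text{for all }i,\qquad\|QT\|\le17\,\nu(T)/q.$$

*Proof* We may assume that $\nu(T)=1$.

*Step 1: convex relaxation.* Let $P=\bigoplus_i P_i$ range over the matrices with $0\preceq P\preceq\mathrm{Id}$. Let $(\Omega,w)$ range over the pairs with $\Omega\succeq0$, $w\in\mathbb R_+^p$ and $\operatorname{tr}\Omega+\sum_iw_i=1$. Define

$$g(P;\Omega,w)=\frac{2q^2}{289}\operatorname{tr}(\Omega T^TPT)+\frac1{4q}\sum_iw_i\operatorname{tr}(\mathrm{Id}-P_i).$$

We show below that $\min_Pg\le1$ whenever all $w_i>0$. By continuity, this then holds for all $(\Omega,w)$. Both sets are compact and convex, and $g$ is affine in each argument. By the minimax theorem, a single $P$ satisfies $g\le1$ for all $(\Omega,w)$, that is,

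$$T^TPT\preceq\frac{289}{2q^2}\,\mathrm{Id},\qquad\operatorname{tr}(\mathrm{Id}-P_i)\le4q\quad\text{for all }i. \tag{9}$$

Let $Q_i$ be the spectral projector of $P_i$ for the eigenvalues at least $1/2$. Then $\dim\ker Q_i\le8q$ and $Q\preceq2P$, which proves the lemma.

*Step 2: a maximal inequality.* Fix $(\Omega,w)$ with $w>0$. Let $Z=\Omega^{1/2}$ have block rows $Z_j$, and put $m_j=\|Z_j\|_F^2+w_j$. Then $m_j>0$ and $\sum_jm_j=1$. Define

$$X_0=0,\qquad X_i=\Big(X_{i-1}+Z_i^TZ_i-\frac{m_i}q\,\mathrm{Id}\Big)_+ .$$

The matrix $X_{i-1}+Z_i^TZ_i$ is positive semidefinite, and each eigenvalue that survives in $X_i$ has been reduced by $m_i/q$. Thus

$$\operatorname{tr}X_i\le\operatorname{tr}X_{i-1}+\|Z_i\|_F^2-\frac{m_i}q\operatorname{rank}X_i,$$

and summation gives

$$\sum_im_i\operatorname{rank}X_i\le q. \tag{10}$$

Since $A_+\succeq A$ and $X_{j-1}\succeq0$, we also have $X_i\succeq\sum_{h=j}^i\big(Z_h^TZ_h-\frac{m_h}q\mathrm{Id}\big)$ for $j\le i$. Let $R_i$ be the orthogonal projector onto $\ker X_i$. It follows that

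$$\Big\|R_i\Big(\sum_{h=j}^iZ_h^TZ_h\Big)R_i\Big\|\le\frac1q\sum_{h=j}^im_h\qquad(j\le i). \tag{11}$$

*Step 3: a trace norm estimate.* Let $Y_i=\sum_{j<i}T_{ij}Z_j$ and $\varphi_i=\|Y_iR_i\|_*$. We claim that

$$\|\varphi\|_2\le17/\sqrt q. \tag{12}$$

Choose a unit vector $y\ge0$ with $\sum_iy_i\varphi_i=\|\varphi\|_2$. Choose also matrices $O_i$ with $\|O_i\|\le1$ and $\langle O_i,Y_iR_i\rangle=\varphi_i$. Then

$$\|\varphi\|_2=\sum_{j<i}\langle T_{ij},\Xi_{ij}\rangle,\qquad\Xi_{ij}=y_iO_iR_iZ_j^T.$$

Place the blocks on the real line at the points

$$x_1=0,\qquad x_{i+1}=x_i+(m_i+y_i^2)+(m_{i+1}+y_{i+1}^2).$$

These points are distinct and lie in $[0,4]$. Moreover,

$$\sum_{h=j}^i(m_h+y_h^2)\le x_i-x_j\qquad(j<i). \tag{13}$$

For $t\in\mathbb R$ and $u>0$, define

$$\mathcal A(t,u)=\{j:u<t-x_j\le2u\},\qquad\mathcal B(t,u)=\{i:u<x_i-t\le2u\}.$$

Fix $j<i$ and put $\xi=x_i-x_j$. The set of $t$ for which $j\in\mathcal A$ and $i\in\mathcal B$ has length $(u-|\xi-3u|)_+$. Furthermore,

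$$\int_0^\infty(u-|\xi-3u|)_+\frac{du}{u^2}=4\ln\tfrac43-2\ln\tfrac32=:c_0>\tfrac13,$$

independently of $\xi$. Consequently,

$$c_0\|\varphi\|_2=\int_0^4\!\!\int_0^\infty\langle T_{\mathcal{BA}},\Xi_{\mathcal{BA}}\rangle\,\frac{du}{u^2}\,dt. \tag{14}$$

Suppose that $\mathcal A$ and $\mathcal B$ are nonempty. Let $\alpha$ and $\beta$ be the sums of $m_h$ and of $y_h^2$ over $\min\mathcal A\le h\le\max\mathcal B$. By (13), $\alpha+\beta\le4u$. By (11), block row $i$ of $\Xi_{\mathcal{BA}}$ has squared norm at most $y_i^2\alpha/q$. Hence

$$\|\Xi_{\mathcal{BA}}\|^2\le\alpha\beta/q\le4u^2/q.$$

For fixed $t$ and $u$, the sets $\mathcal A(t,2^hu)$, $h\in\mathbb Z$, are pairwise disjoint and lie to the left of $t$. The sets $\mathcal B(t,2^hu)$ are pairwise disjoint and lie to the right of $t$. The corresponding submatrices of $T$ therefore occupy disjoint rows and disjoint columns of a single cut. By the pinching inequality, their trace norms sum to at most $\nu(T)=1$. Thus

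$$\int_0^\infty\|T_{\mathcal{BA}}\|_*\frac{du}u=\int_1^2\sum_{h\in\mathbb Z}\|T_{\mathcal B(t,2^hu)\mathcal A(t,2^hu)}\|_*\frac{du}u\le\ln2.$$

Inserting these two bounds in (14) gives $c_0\|\varphi\|_2\le8\ln2/\sqrt q$. Since $24\ln2<17$, this proves (12).

*Step 4: choice of $P$.* Let $P_i$ be the orthogonal projector whose kernel is spanned by the range of $Y_i(\mathrm{Id}-R_i)$ and the $q$ leading left singular vectors of $Y_iR_i$. This kernel has dimension at most $\operatorname{rank}X_i+q$. By (10) and $w_i\le m_i$, the second term of $g$ is at most $1/2$.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $Y_iR_i$, and let $S=\sigma_1+\dots+\sigma_q$. Then

$$\|P_iY_i\|_F^2\le\sum_{h>q}\sigma_h^2\le\frac Sq(\varphi_i-S)\le\frac{\varphi_i^2}{4q}.$$

By (12), $\operatorname{tr}(\Omega T^TPT)=\sum_i\|P_iY_i\|_F^2\le289/(4q^2)$. The first term of $g$ is thus also at most $1/2$. □

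*Remark 2* The recursion in Step 2 is the shrinking step of Frequent Directions [11]. We use it as a one-sided version of Cuculescu's maximal inequality [5]. A scalar, time-invariant counterpart of the rate in the next theorem is Pekarskii's estimate for uniform rational approximation [15].

**Theorem 1** *For every symmetric matrix $A$ partitioned into stages, there is a telescoped matrix $\tilde A$ of width $s$ with*

$$\|A-\tilde A\|\le68\,\nu(A)/s. \tag{15}$$

*For all $\lambda$ and $\tau>0$, there is consequently a telescoped matrix $B$ of width $s$ with*

$$W\preceq B\preceq W+2\varepsilon\,\mathrm{Id},\qquad\varepsilon=\min\Big\{\frac{34\,\Theta}s,\ \|W-\lfloor W\rceil_b\|\Big\}. \tag{16}$$

*Proof* Put $A_0=A$. Suppose that $A_\ell$ is partitioned by the intervals of level $\ell$, and that its cuts have trace norm at most $\nu(A)$. Write $A_\ell=D_\ell+T_\ell$, where $D_\ell$ is the block diagonal part.

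Apply Lemma 2 with $q=a_\ell s$ to the lower triangular part of $T_\ell$. Apply it also to the upper triangular part, with the order of the blocks reversed. Let $Q$ be the orthogonal projector onto the intersection of the two resulting ranges. Then $\|QT_\ell\|\le34\nu(A)/(a_\ell s)$, and each block of $Q$ has a kernel of dimension at most $16a_\ell s\le8a_\ell^2s$.

Let the blocks of $U_\ell$ be orthonormal bases of these kernels, and set $A_{\ell+1}=U_\ell^TT_\ell U_\ell$. Each cut of $A_{\ell+1}$ is a cut of $A_\ell$ multiplied on both sides by contractions, so the construction can be continued. Since $T_\ell$ is symmetric,

$$\|A_\ell-D_\ell-U_\ell A_{\ell+1}U_\ell^T\|=\|QT_\ell+(\mathrm{Id}-Q)T_\ell Q\|\le\frac{68\,\nu(A)}{a_\ell s}.$$

Take $D_{\bar\ell}=A_{\bar\ell}$ and define $\tilde A$ by (8). Since $\|U_\ell\|\le1$, the total error is at most the sum of the errors of the levels. This gives (15).

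The cuts of $\lfloor W\rceil_b$ have rank at most $s$. For this matrix, we run the same recursion with the blocks of $U_\ell$ spanning the ranges of the block rows of $T_\ell$. These ranges have dimension at most $2s$, the cut ranks do not increase, and no error is made. Hence $\lfloor W\rceil_b$ is itself telescoped of width $s$.

By Proposition 1, one of the two telescoped matrices $\tilde W$ and $\lfloor W\rceil_b$ is within $\varepsilon$ of $W$. Adding $\varepsilon\,\mathrm{Id}$ to its factor $D_0$ gives (16). □

*Remark 3* Conditions (9) form a semidefinite feasibility problem. Solving it will generally cost more than factorizing $W$. Theorem 1 thus determines what the format can achieve, while the next section gives a construction that is cheap to compute.

### 3.4 A distributed approximation

In this section, we build a telescoped matrix from the two bounds in (6). The use of local generalized eigenproblems is borrowed from spectral domain decomposition [19]. In its multilevel version [2], the condition number bound grows exponentially with the number of levels. Here, (6) makes the loss at each level close to one, and the thresholds can be chosen so that the losses have a bounded product.

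Fix $0<\delta<1$ and put $\delta_\ell=\delta/a_\ell$. For $\ell=0,\dots,\bar\ell$, perform the following steps on each interval $I$ of level $\ell$.

1. If $\ell=0$, let $\mathcal V_I$ be the space of all multipliers on $I$. Otherwise, let $\mathcal V_I$ be the direct sum of the coarse spaces of the children of $I$.
2. Find a basis of $\mathcal V_I$ that is orthonormal for $W_I^+$ and diagonalizes the form $\Delta_I$.
3. Call a basis vector $v$ *coarse* if $v^T\Delta_Iv>\delta_\ell^2$, and *fine* otherwise. The coarse vectors span the coarse space of $I$.

At the top level $\Delta_I=0$, so all vectors are fine. The fine vectors of all levels, extended by zero, therefore form the columns of an invertible matrix $\Psi$. We define $B=(\Psi\Psi^T)^{-1}$.

**Theorem 2** *For all $\lambda$, $\tau>0$ and $b$, this matrix satisfies*

$$(1-\delta)B\preceq W\preceq\exp(\delta)B. \tag{17}$$

*If $s\ge\chi/\delta^2$, then $B$ is telescoped of width $s$, and it can be computed in $\bar\ell+1$ rounds of communication. Each subsystem exchanges $O(ns)$ numbers in total. Given $\Phi_k$, it performs $O(ns^2)$ flops, with a constant depending only on $n_k$. Apart from summing the messages, the coordinator performs $O(ns^2)$ flops.*

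*Proof* *Accuracy.* Fix a level $\ell$. Write $W^\pm$ and $\Delta$ for the direct sums over its intervals, and put $\Gamma=W-W^-$. By (6), $0\preceq\Gamma\preceq\Delta$, and also $\Gamma\preceq W$.

Let $u$ and $v$ lie in the spans of the coarse and the fine vectors of this level, respectively. They are orthogonal for both $W^+$ and $\Delta$, and hence for $W^-$. Therefore

$$\|u+v\|_W^2=\|u\|_W^2+\|v\|_{W^+}^2+\big[\,2u^T\Gamma v+\|v\|_\Gamma^2-\|v\|_\Delta^2\,\big].$$

We have $|2u^T\Gamma v|\le\delta_\ell\|u\|_W^2+\delta_\ell^{-1}\|v\|_\Gamma^2$. Since $\|v\|_\Gamma\le\|v\|_\Delta$ and $\delta_\ell<1$, the bracket has absolute value at most $\delta_\ell\|u\|_W^2+\delta_\ell^{-1}\|v\|_\Delta^2$. Fine vectors satisfy $\|v\|_\Delta^2\le\delta_\ell^2\|v\|_{W^+}^2$. Hence, for $u+v\ne0$,

$$1-\delta_\ell\le\frac{\|u+v\|_W^2}{\|u\|_W^2+\|v\|_{W^+}^2}\le1+\delta_\ell. \tag{18}$$

Any $x\in\mathbb R^n$ is uniquely a sum $\sum_\ell v_\ell$ of fine components. By the definition of $B$, the number $\|x\|_B^2$ is the sum of the $\|v_\ell\|^2_{W^+}$, each taken at its own level. Apply (18) with $v=v_\ell$ and $u=\sum_{j>\ell}v_j$, from the top level downwards. This gives

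$$\prod_\ell(1-\delta_\ell)\,\|x\|_B^2\le\|x\|_W^2\le\prod_\ell(1+\delta_\ell)\,\|x\|_B^2,$$

and (17) follows from $\sum_\ell\delta_\ell\le\delta$.

*Width.* The basis vectors on $I$ are orthonormal for $W_I^+$. By (7), the numbers $v^T\Delta_Iv$ therefore sum to at most $\chi$. There are thus at most $\chi/\delta_\ell^2\le a_\ell^2s$ coarse vectors on $I$.

Let $V_I$ be the identity at level 0. At higher levels, let its columns be the coarse vectors of the children. Collect the coordinates of the fine and the coarse vectors, in the bases $V_I$, in block diagonal matrices $X_\ell$ and $Y_\ell$. Put $[\hat X_\ell,\hat Y_\ell]=[X_\ell,Y_\ell]^{-T}$. Then $\hat X_\ell^T$ extracts the fine coefficients and $\hat Y_\ell^T$ the coarse ones. Hence $B$ has the form (8), with $D_\ell=\hat X_\ell\hat X_\ell^T$ and $U_\ell=\hat Y_\ell$.

*Computation.* Consider the rows of $\tilde C_k$ that cross an end of $I$. Let their restrictions to $I$ be the columns of $R_{k,I}$, of which there are at most $2l_k$. Subsystem $k$ maintains the Gram matrix

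$$\mathcal G_{k,I}=[E_{k,I}^TV_I,\ R_{k,I}]^T\,\Pi^+_{k,I}\,[E_{k,I}^TV_I,\ R_{k,I}].$$

Imposing constraints $R^Tz=0$ replaces a projector $\Pi$ by $\Pi-\Pi R(R^T\Pi R)^\dagger R^T\Pi$. On a Gram matrix, this is a generalized Schur complement. Thus $V_I^TW^+_{k,I}V_I$ is the leading block of $\mathcal G_{k,I}$, and $V_I^TW^-_{k,I}V_I$ is a Schur complement of it. The coordinator receives the sums over $k$ of these two matrices, solves the eigenproblem, and returns the corresponding block of $Y_\ell$.

At level 0, the Gram matrices are computed directly in $O(s^3)$ flops each, for fixed $n_k$. At a higher level, the columns defining $\mathcal G_{k,I}$ are known linear combinations of the columns used for the children. The same is true of the rows of $\tilde C_k$ that join the children. Hence $\mathcal G_{k,I}$ is obtained from the Gram matrices of the children by one congruence and one Schur complement.

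The messages at level $\ell$ have order $O(a_\ell^2s)$, and the local matrices have order $O(a_\ell^2s+l_k)$, where $l_k\le2n_k$. Summing over the levels as in Lemma 1 gives the stated costs. □

*Remark 4* The accuracy (17) does not require knowledge of $\chi$; only the cost depends on it. The Hessian also has an exact representation of width of order $\sum_kl_k$, so the gain occurs when $\chi\ll\sum_kl_k$. Random sampling of the subsystems, in the manner of [20], is another route to relative error bounds, but its guarantees contain a factor $\log n$.

### 3.5 Convergence of the quasi-Newton method

We now consider the step $\lambda^+=\lambda-B^{-1}\nabla d(\lambda,\tau)$. Its quality is measured by

$$f=\|(B-W)B^{-1}\|,\qquad\vartheta=\|\mathrm{Id}-W^{1/2}B^{-1}W^{1/2}\|.$$

The first quantity is the linear coefficient in [8, Theorem 2], and is the one bounded in (1). The second governs the Newton decrement

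$$\rho(\lambda)=\big(\nabla d^TW^{-1}\nabla d/\tau\big)^{1/2}.$$

Working with $\rho$ also removes the Lipschitz constant of the Hessian from the quadratic term.

**Theorem 3** *Let $\lambda\in\mathbb R^n$ and $\tau>0$ be arbitrary, and let $\mu$, $\chi$ and $\rho$ be evaluated at $(\lambda,\tau)$.*

*(i) The matrix of Theorem 1 satisfies*

$$\max\{f,\vartheta\}\le\frac2\mu\min\Big\{\frac{34\,\Theta}s,\ \|W-\lfloor W\rceil_b\|\Big\}.$$

*(ii) The matrix of Theorem 2 satisfies $\vartheta\le\exp(\delta)-1\le2\delta$.*

*(iii) In both cases, if $\sigma=(1+\vartheta)\rho<1$, then*

$$\rho(\lambda^+)\le\frac{\vartheta\rho}{1-\sigma}+\frac{\sigma^2}{(1-\sigma)^2}. \tag{19}$$

*In particular, if $s\ge25\chi$, the distributed construction with $\delta=1/5$ has the costs stated in Theorem 2, and $\rho(\lambda)\le1/10$ implies $\rho(\lambda^+)\le\rho(\lambda)/2$.*

*Proof* By (16), $\|B-W\|\le2\varepsilon$ and $\|B^{-1}\|\le1/\mu$. The eigenvalues of $B^{-1}W$ lie in $[(1+2\varepsilon/\mu)^{-1},1]$. This proves (i). By (17), they lie in $[1-\delta,\exp\delta]$ for the second construction, which proves (ii).

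Part (iii) is the usual argument for self-concordant functions. Let $\phi=d/\tau$ and $h=\lambda^+-\lambda$. We measure steps in the norm of $\nabla^2\phi(\lambda)$ and gradients in its dual norm. Then $\nabla\phi(\lambda)$ has norm $\rho$, and $h$ has norm at most $\sigma$. By [14, Theorem 2.1.1],

$$(1-t\sigma)^2\nabla^2\phi(\lambda)\preceq\nabla^2\phi(\lambda+th)\preceq(1-t\sigma)^{-2}\nabla^2\phi(\lambda),\qquad0\le t\le1. \tag{20}$$

The new gradient is

$$\nabla\phi(\lambda^+)=(\mathrm{Id}-WB^{-1})\nabla\phi(\lambda)+\int_0^1\big(\nabla^2\phi(\lambda+th)-\nabla^2\phi(\lambda)\big)h\,dt.$$

The first term has norm at most $\vartheta\rho$. By (20), the second has norm at most $\sigma^2/(1-\sigma)$. Passing to the dual norm at $\lambda^+$ costs a factor $(1-\sigma)^{-1}$, which gives (19).

For $\delta=1/5$ we have $\vartheta\le1/4$. If also $\rho\le1/10$, then $\sigma\le1/8$, and (19) is at most $(\frac27+\frac{10}{49})\rho<\rho/2$. □

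*Remark 5* One step of iterative refinement replaces $B^{-1}$ by $2B^{-1}-B^{-1}WB^{-1}$ and squares $\vartheta$. It requires one product with $W$, which the subsystems evaluate from (3). For $0<\chi<s$ and $\delta^2=\chi/s$, the distributed method then has $\vartheta\le4\chi/s\le8\Theta/(\mu s)$. This is the order obtained in (i).

## 4 Limits of approximation

### 4.1 An example without decay

The following example shows that a change of format is necessary. Let $r=1$, so that $n=N+1$.

- The first subsystem is the integrator $x_{i+1}=x_i+u_i$, with the constraint $u_i\ge0$ and the stage cost $\frac12x_i^2+\frac12u_i^2+u_i$. As in (2), its initial state is free.
- The second subsystem has no dynamics and has the stage cost $v_i^2$.

The coupling is $x_i+v_i=0$. Then $\Theta=1$, $\mu\ge1/2$ and $\chi\le2$ for all $N$, $\lambda$ and $\tau$. Let $\lambda^*(\tau)$ be the minimizer of $d(\cdot,\tau)$.

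**Proposition 3** *Let $n$ be divisible by 3, let $\tau$ be sufficiently small, and evaluate $W$ at $\lambda^*(\tau)$. Every matrix $B$ of half-width $b\le n/3$ satisfies $\|B-W\|\ge1/4$. If $2b+1\le n/6$, then $\lambda^*(\tau)$ is an unstable fixed point of the undamped iteration with the clipped Hessian.*

*Proof* The unrelaxed problem has the unique solution zero. Along the central path, $x$, $u$, $v$ and $\lambda^*=-2v$ therefore tend to zero. Stationarity in $u_i$ gives

$$\tau/u_i=1+u_i+\sum_{j>i}(x_j+\lambda_j^*)\to1.$$

The barrier weights $\tau/u_i^2$ thus tend to infinity. In the variables $(x_0,u)$, the inverse of the reduced Hessian of the first subsystem tends to $\operatorname{diag}(1/n,0,\dots,0)$. Hence

$$W\to W_0=\tfrac12\mathrm{Id}+\tfrac1n\mathbf 1\mathbf 1^T.$$

The corner block of order $n/3$ has norm $1/3$ in $W_0$ and vanishes in $B$. This proves the first claim.

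If $2b+1\le n/6$, then $\frac13\mathrm{Id}\preceq\lfloor W_0\rceil_b\preceq\frac23\mathrm{Id}$, whereas $\|W_0\|=3/2$. So $\lfloor W_0\rceil_b^{-1}W_0$ has an eigenvalue at least $9/4$. For small $\tau$, the Jacobian $\mathrm{Id}-\lfloor W\rceil_b^{-1}W$ of the iteration at $\lambda^*(\tau)$ then has an eigenvalue below $-1$. □

By Theorem 3, a fixed width suffices in this example to halve a decrement of at most $1/10$, for every horizon and barrier parameter.

### 4.2 Optimality of the rate

Let $r=1$, let $m$ be a power of two, and divide the horizon into $K$ windows of $2m$ stages. There are no inequality constraints. We take $m$ scalar subsystems with $H_{k,i}=1$ and $F_{k,i}=\pm m^{-1/2}$. They satisfy $z_{k,i+1}=z_{k,i}$ within each window, and there are no equations between windows. One further subsystem, without dynamics, contributes $\mu\,\mathrm{Id}$ to $W$, for a prescribed $\mu\ge1/m$. Then $\Theta=1$.

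On the first half of each window, let the signs form an $m\times m$ Hadamard matrix $\mathcal H$. On the second half, let them form a sign matrix $S$, which may depend on the window. The Hessian is block diagonal over the windows, with blocks

$$\mu\,\mathrm{Id}+\frac1{2m^2}\begin{bmatrix}\mathcal H\\S\end{bmatrix}\begin{bmatrix}\mathcal H\\S\end{bmatrix}^T. \tag{21}$$

Its smallest eigenvalue is $\mu$.

**Proposition 4** *For every $K\ge1$, the following holds.*

*(i) Fix $j$ with $8a_j^2<2^j$, and let $m=2^js$ with $s$ a power of two. If $S=\mathcal H$ in every window, then every telescoped matrix $B$ of width $s$ satisfies*

$$\|B-W\|\ge2^{-j-1}\,\Theta/s.$$

*If $B$ is also positive definite, then $\min\{f,\vartheta\}\ge2^{-j}\Theta/(5\mu s)$.*

*(ii) Any scheme that encodes these Hessians by strings of a fixed length below $0.09\,nm$ bits has spectral error at least $\Theta/(4m)$ for some choice of the signs.*

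*Proof* (i) The two halves of a window are distinct intervals of level $j$. By (8), the block of $B$ between them has rank at most $8a_j^2s<m$. The same block of $W$ is $\mathrm{Id}/(2m)$. Hence $\eta=\|B-W\|\ge1/(2m)$.

Next, $\eta\le f\|B\|\le f(\|W\|+\eta)$. If $\vartheta<1$, we also have $\eta\le\frac{\vartheta}{1-\vartheta}\|W\|$. Both $f$ and $\vartheta$ are therefore at least $\eta/(\|W\|+\eta)$. Since $\|W\|=\mu+1/m\le2\mu$, this is at least $1/(5\mu m)$.

(ii) There are $Km^2=nm/2$ free signs. By the Gilbert–Varshamov bound, there are at least $2^{0.09nm}$ choices of them such that any two differ in at least a quarter of the positions. For two such choices, some window has $\|S-S'\|_F^2\ge m^2$, and hence $\|S-S'\|\ge\sqrt m$. By (21), the two Hessians differ in norm by at least

$$\frac{\|(S-S')\mathcal H^T\|}{2m^2}\ge\frac1{2m}.$$

Two of these Hessians must receive the same string. The decoded matrix is at distance at least $1/(4m)$ from one of them. □

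*Remark 6* Take $\mu=1/m$ in (i). Then $\chi\le2m=2^{j+1}s$, while $\vartheta\ge1/5$. In the worst case, a width proportional to $\chi$ is therefore needed to obtain a small contraction factor, as in Theorem 3.

## 5 Conclusions

Under Assumption 1, every dual Hessian of (2) has a hierarchical approximation with spectral error $O(\Theta/s)$, at the storage and factorization cost of a band of half-width $s$. The bound is uniform in the horizon, the multipliers and the barrier parameter, and its order is optimal for the format. A distributed construction gives local linear convergence of the quasi-Newton method with a width proportional to $\chi$, in time linear in the horizon.

Two questions remain open. We do not know whether the matrix of Theorem 1 can itself be found in linear time. The horizon at which the hierarchical format becomes faster in practice has also yet to be determined.
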